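# Minimizing nonsmooth functions with three-term conjugate descent methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** The three-term conjugate descent methods NTTCD and MNTTCD of Arman et al. satisfy the same convergence theorem when the gradient is Lipschitz continuous. We ask how much smoothness each of them needs. Let the objective function be locally Lipschitz with a bounded level set, and let the methods use Clarke subgradients and Wolfe steps, without restarts. Then every infinite run of NTTCD has a Clarke stationary cluster point. MNTTCD has this property for continuously differentiable functions. However, it fails on a convex polyhedral function of two variables, from an open set of initial points, under every strong Wolfe line search that avoids the kinks. For the family containing both methods we bound the loss of stationarity, and the bound is attained when the parameter of the third term switches between $1$ and a smaller constant. Finally, for Lipschitz functions that are bounded below, a small change of the third term gives a Goldstein $(\delta,\epsilon)$-stationary point within $O(\epsilon^{-2}+\delta^{-1}\epsilon^{-3})$ line searches, for all $\delta$ simultaneously.

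**Keywords.** Conjugate gradient method, nonsmooth optimization, global convergence, Wolfe line search, Clarke stationarity

2010 *Mathematics Subject Classification.* 90C30, 65K05, 49J52.

## 1 Introduction

We study the problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1.1}$$

where $f$ is locally Lipschitz and need not be convex or differentiable. Conjugate gradient (CG) methods iterate

$$x_{k+1}=x_k+\alpha_kd_k, \tag{1.2}$$

where $d_0=-g_0$ and, in the two-term case, $d_k=-g_k+\beta_kd_{k-1}$. Classically $g_k=\nabla f(x_k)$. Here $g_k$ may be any element of the Clarke subdifferential $\partial f(x_k)$ [6]. With $y_{k-1}=g_k-g_{k-1}$, the Conjugate Descent (CD) parameter [11] and the Dai–Yuan (DY) parameter [8] are

$$\beta_k^{CD}=-\frac{\|g_k\|^2}{g_{k-1}^Td_{k-1}},\qquad \beta_k^{DY}=\frac{\|g_k\|^2}{d_{k-1}^Ty_{k-1}}. \tag{1.3}$$

For $0<c_1<c_2<1$, the Wolfe conditions read

$$f(x_{k+1})\le f(x_k)+c_1\alpha_kg_k^Td_k, \tag{1.4}$$

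$$g_{k+1}^Td_k\ge c_2g_k^Td_k. \tag{1.5}$$

The strong Wolfe conditions replace (1.5) by $|g_{k+1}^Td_k|\le -c_2g_k^Td_k$.

Arman et al. [1] added a multiple of $g_k$ to the CD direction and obtained two methods, NTTCD and MNTTCD. The first coincides with the modified Fletcher–Reeves formula of Zhang, Zhou and Li [23]. The second weights the added term according to whether the line search overshot or undershot. For both methods, [1] proves $\liminf\|g_k\|=0$. As is usual for CG methods, the proofs use Zoutendijk's condition [25] and hence a Lipschitz gradient. Li, Ni and Zhang [16] treat non-Lipschitz gradients by modifying the CG algorithm.

Smooth methods are often applied unchanged to nonsmooth functions, and Lewis and Overton [15] asked for a theory of this practice in the case of BFGS. Several results are negative. Asl and Overton showed that the gradient method [2] and scaled memoryless BFGS [3] with Wolfe steps can converge to nonstationary points of convex functions. Xie [20] recently gave such an example for full BFGS.

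Positive results for general classes concern methods designed for nonsmoothness. The conjugate subgradient method of Wolfe [19] and the method of Mifflin [17] use tolerances to decide when old subgradients are discarded. The closest work to ours is that of Bethke, Griewank and Walther [4]. They extend Wolfe's iteration to semismooth functions, with a special line search, and show that if the iterates converge then their limit is Clarke stationary.

Complexity is measured with Goldstein's subdifferential [12],

$$\partial_\delta f(x)=\operatorname{conv}\bigcup_{\|y-x\|\le\delta}\partial f(y),\qquad m_\delta(x)=\min_{g\in\partial_\delta f(x)}\|g\|. \tag{1.6}$$

A point is $(\delta,\epsilon)$-stationary if $m_\delta(x)\le\epsilon$. For $G$-Lipschitz functions with initial gap $\Delta$, the best dimension-free bounds known to us have order $\Delta G^2\delta^{-1}\epsilon^{-3}$. They count oracle calls of randomized methods [7, 10, 22] or line searches of deterministic methods [13, 14]. These methods take $\delta$ as an input.

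This paper asks how much smoothness the methods of [1] need. Write

$$m(x)=\min_{g\in\partial f(x)}\|g\|,\qquad M(x)=\max_{g\in\partial f(x)}\|g\|,$$

and call $x$ *stationary* if $m(x)=0$. We show that, if the level set is bounded, every infinite run with Wolfe steps has a cluster point $\bar x$ with

$$m(\bar x)\le\Lambda M(\bar x), \tag{1.7}$$

where $\Lambda<1$ is an explicit constant determined by $c_2$ and the third term. If $f\in C^1$, then $m=M$, so neither method needs a Lipschitz gradient. At kinks the two methods differ. For NTTCD we have $\Lambda=0$. For MNTTCD with the value $c_2=0.95$ used in [1], the best constant in (1.7) lies between $0.96$ and $0.99$.

To our knowledge, the result for NTTCD is the first to give a stationary cluster point for an unmodified CG formula with ordinary Wolfe steps on all locally Lipschitz functions with a bounded level set. In contrast to [4], it assumes neither semismoothness nor convergence of the iterates. We also show that one choice of the third term attains the complexity order above, counted in line searches, without knowledge of $\delta$, $G$ or $\Delta$.

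Section 2 describes the algorithms. Section 3 proves (1.7) and the quantitative bounds. Section 4 constructs the function that shows failure and sharpness, and Section 5 concludes.

## 2 Motivation and the algorithms

For $k\ge1$, the directions of [1] are

$$d_k=-g_k+\beta_k^{CD}d_{k-1}+t_k\theta_kg_k,\qquad \theta_k=\frac{g_k^Td_{k-1}}{g_{k-1}^Td_{k-1}}. \tag{2.1}$$

NTTCD takes $t_k=1$. MNTTCD takes constants $\eta_2<0<\eta_1$ and $\zeta_1,\zeta_2>0$, and sets

$$t_k=\begin{cases}\max\left\{1,\min\left\{\eta_1,\dfrac{g_k^Td_{k-1}}{\max\{\zeta_1,\|y_{k-1}\|\|d_{k-1}\|\}}\right\}\right\},& g_k^Td_{k-1}>0,\\[3mm] \max\left\{\eta_2,\dfrac{g_k^Td_{k-1}}{\max\{\zeta_2,\|y_{k-1}\|\|d_{k-1}\|\}}\right\},& g_k^Td_{k-1}\le0.\end{cases} \tag{2.2}$$

We measure the departure from NTTCD by $\rho_k=(1-t_k)\theta_k$, which we call the *damping*. More generally, we allow any $\rho_k\ge0$ in

$$d_k=-g_k+\beta_k^{CD}d_{k-1}+(\theta_k-\rho_k)g_k. \tag{2.3}$$

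Multiplication by $g_k^T$ gives

$$g_k^Td_k=-r_k\|g_k\|^2,\qquad r_k=1+\rho_k. \tag{2.4}$$

Thus damping strengthens the sufficient descent property. Lemma 3.1 will show that it also discounts old subgradients, which the method needs in order to follow a kink.

We consider four rules:

- **NTTCD:** $\rho_k=0$.
- **MNTTCD:** $\rho_k=(1-t_k)\theta_k$, with $t_k$ from (2.2).
- **The switching rule** with a constant $t<1$: $t_k=1$ if $\theta_k<0$ and $t_k=t$ otherwise, so that $\rho_k=(1-t)\max\{\theta_k,0\}$. For $t=0$ and steps that never overshoot, this is the CD method.
- **The $\epsilon$-rule** with a target $\epsilon>0$:

$$\rho_k=\frac{(1-c_2)\epsilon^2}{32\|g_k\|^2}. \tag{2.5}$$

**Algorithm 1: Three-term conjugate descent with subgradients**

*Step 0:* Choose $0<c_1<c_2<1$, $x_0\in\mathbb R^n$ and $g_0\in\partial f(x_0)$. Put $d_0=-g_0$ and $k=0$.

*Step 1:* If $g_k=0$, stop.

*Step 2:* Find $\alpha_k\ge0$ and $g_{k+1}\in\partial f(x_{k+1})$, where $x_{k+1}=x_k+\alpha_kd_k$, such that (1.4) and (1.5) hold.

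*Step 3:* If $g_{k+1}\neq0$, choose $\rho_{k+1}\ge0$ and compute $d_{k+1}$ from (2.3).

*Step 4:* Increase $k$ by one and return to Step 1.

Condition (1.5) says that $\theta_{k+1}\le c_2$. A step $\alpha_k=0$ is possible only if $\partial f(x_k)$ has more than one element. Since the algorithm stops only at a stationary point, the asymptotic statements below concern infinite runs. For such a run, put

$$\lambda_k=\frac{\rho_k}{r_k-\theta_k}\in[0,1),\qquad \Lambda=\Big(\frac{1+c_2}{2}\,\limsup_{k\to\infty}\lambda_k\Big)^{1/2}<1. \tag{2.6}$$

The direction (2.3) equals $(r_k-\theta_k)\big(-g_k+(1-\lambda_k)\beta_k^{DY}d_{k-1}\big)$. The Wolfe conditions and the vector $\beta_k^{DY}d_{k-1}$ are unaffected by positive rescaling of the directions. Hence the analysis also covers the two-term methods with $0<\beta_k\le\beta_k^{DY}$, whose theory for Lipschitz gradients is due to Dai and Yuan [8, 9].

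## 3 Convergence analysis

The first assumption below is in force throughout this section. The second is used only where it is mentioned.

**Assumption 3.1.** The function $f$ is locally Lipschitz and $\Delta=f(x_0)-\inf f<\infty$.

**Assumption 3.2.** The set $\{x:f(x)\le f(x_0)\}$ is bounded.

We use the following facts from [6, Section 2.1]. The sets $\partial f(x)$ are nonempty, compact and convex. The map $\partial f$ is locally bounded and upper semicontinuous. Moreover,

$$\max_{g\in\partial f(x)}g^Tv\ \ge\ \limsup_{\tau\downarrow0}\frac{f(x+\tau v)-f(x)}{\tau}. \tag{3.1}$$

Put $\theta_0=\rho_0=0$, $u_{-1}=0$, and

$$u_k=\frac{d_k}{r_k\|g_k\|^2},\qquad \tau_k=\alpha_kr_k\|g_k\|^2,\qquad \mu_k=\frac{1-\theta_k/r_k}{\|g_k\|^2}\ge\frac{1-c_2}{\|g_k\|^2}. \tag{3.2}$$

By (2.4) and (1.4),

$$g_k^Tu_k=-1,\qquad g_k^Tu_{k-1}=-\theta_k,\qquad x_{k+1}-x_k=\tau_ku_k,\qquad \sum_k\tau_k\le\frac{\Delta}{c_1}. \tag{3.3}$$

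**Lemma 3.1.** *The vector $u_k$ is the projection of $u_{k-1}/r_k$ onto the half-space $\Pi_k=\{u:g_k^Tu\le-1\}$. Explicitly,*

$$u_k=\frac{u_{k-1}}{r_k}-\mu_kg_k, \tag{3.4}$$

*and*

$$\|u_k\|^2-\frac{\|u_{k-1}\|^2}{r_k^2}=\frac{1-\theta_k^2/r_k^2}{\|g_k\|^2}\le2\mu_k. \tag{3.5}$$

*Proof.* The case $k=0$ is immediate. For $k\ge1$ we have $\beta_k^{CD}d_{k-1}=\|g_k\|^2u_{k-1}$, so division of (2.3) by $r_k\|g_k\|^2$ gives (3.4). Since $\mu_k>0$ and $g_k^Tu_k=-1$, this is the stated projection. The left side of (3.5) equals $-\mu_kg_k^T(u_k+u_{k-1}/r_k)=\mu_k(1+\theta_k/r_k)$. □

Thus the normalized NTTCD directions are iterates of the relaxation method for linear inequalities [18]. We will use the basic observation about that method: a projection does not increase the distance to any feasible point.

**Lemma 3.2.** *For MNTTCD, $\rho_k=0$ if $\theta_k<0$, and $\theta_k\le\rho_k\le\theta_k/(1-\theta_k)$ otherwise. In particular, MNTTCD is an instance of Algorithm 1, and*

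$$\lambda_k\le\frac{c_2}{1-c_2+c_2^2}.$$

*Proof.* Assume inductively that $g_{k-1}^Td_{k-1}<0$. Then

$$\|y_{k-1}\|\|d_{k-1}\|\ge y_{k-1}^Td_{k-1}=(1-\theta_k)|g_{k-1}^Td_{k-1}|,$$

so the quotients in (2.2) have absolute value at most $|\theta_k|/(1-\theta_k)$.

*Case (1):* $\theta_k<0$. The quotient is less than $1$, so $t_k=1$ and $\rho_k=\lambda_k=0$.

*Case (2):* $0\le\theta_k\le c_2$. Now $-\theta_k/(1-\theta_k)\le t_k\le0$, which gives the bounds on $\rho_k$. Since $\lambda_k$ increases with $\rho_k$, we get $\lambda_k\le\theta_k/(1-\theta_k+\theta_k^2)$. This expression is increasing on $[0,1]$.

In both cases (2.4) continues the induction. □

**Lemma 3.3.** *Step 2 always has a solution, even with the strong Wolfe conditions.*

*Proof.* Let $\tau_k$ minimize $f(x_k+\tau u_k)+c_1\tau$ over $\tau\ge0$. Comparison with $\tau=0$ gives (1.4). By (3.1), some $g\in\partial f(x_{k+1})$ has $g^Tu_k\ge-c_1$.

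Also, some $g'\in\partial f(x_{k+1})$ has $g'^Tu_k\le-c_1$. If $\tau_k>0$, this follows from (3.1) with $v=-u_k$. If $\tau_k=0$, take $g'=g_k$. A convex combination of $g$ and $g'$ then gives $\theta_{k+1}=c_1$. □

The next lemma replaces the Lipschitz continuity of the gradient. It is a quantitative version, along a polygonal path, of the pseudo-gradient fields used by Chang [5].

**Lemma 3.4.** *For any points $x_0,\dots,x_K$ and any $\delta>0$, there are vectors $w_0,\dots,w_K$ of norm at most $1$ such that*

$$g^Tw_k\le-m_\delta(x_k)\quad\forall g\in\partial f(x_k),\qquad \|w_{k+1}-w_k\|\le\frac4\delta\|x_{k+1}-x_k\|. \tag{3.6}$$

*Proof.* Let $\bar g_j$ be the shortest element of $\partial_{\delta/2}f(x_j)$. Put $e_j=-\bar g_j/\|\bar g_j\|$, or $e_j=0$ if $\bar g_j=0$. Then $g^Te_j\le-m_{\delta/2}(x_j)$ for all $g\in\partial_{\delta/2}f(x_j)$.

Let $\ell_k=\sum_{i<k}\|x_{i+1}-x_i\|$. For real $\ell$, let $j(\ell)$ be the least index that minimizes $|\ell_j-\ell|$. Define

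$$w_k=\frac2\delta\int_{\ell_k-\delta/4}^{\ell_k+\delta/4}e_{j(\ell)}\,d\ell .$$

For $\ell$ in this interval and $j=j(\ell)$, we have $\|x_j-x_k\|\le|\ell_j-\ell_k|\le2|\ell-\ell_k|\le\delta/2$. Therefore

$$\partial f(x_k)\subseteq\partial_{\delta/2}f(x_j)\subseteq\partial_\delta f(x_k),$$

and $g^Te_j\le-m_\delta(x_k)$ for $g\in\partial f(x_k)$. Averaging gives the first inequality. The second holds because the intervals defining $w_k$ and $w_{k+1}$ have a symmetric difference of measure at most $2\|x_{k+1}-x_k\|$. □

**Lemma 3.5.** *If $m_\delta(x_k)\ge\epsilon$ for some $\delta,\epsilon>0$ and all $k\ge k_0$, then $\sum_k\|x_{k+1}-x_k\|<\infty$.*

*Proof.* Fix $K>k_0$, take the vectors of Lemma 3.4, and put $v_k=w_k/\epsilon$. For $k_0\le k\le K$ we have $v_k\in\Pi_k$ and $\|v_k\|\le1/\epsilon$. Let

$$R_k=\max\{\|u_k-v_k\|,\,1/\epsilon\},$$

so that $\|u_k\|\le2R_k$. The point $u_{k-1}/r_k$ lies on the segment from $0$ to $u_{k-1}$. Hence, for $k>k_0$, Lemma 3.1 gives

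$$\|u_k-v_k\|\le\|u_{k-1}/r_k-v_k\|\le\max\{\|u_{k-1}-v_k\|,\|v_k\|\}.$$

By (3.6) and (3.3),

$$R_k\le R_{k-1}+\frac{4\tau_{k-1}\|u_{k-1}\|}{\delta\epsilon}\le\Big(1+\frac{8\tau_{k-1}}{\delta\epsilon}\Big)R_{k-1}.$$

Consequently

$$\|u_K\|\le2\Big(\|u_{k_0}\|+\frac1\epsilon\Big)\exp\frac{8\Delta}{c_1\delta\epsilon}.$$

This bound does not depend on $K$, so $\sum_k\tau_k\|u_k\|<\infty$. □

The following lemma restricts the points at which a run can be trapped.

**Lemma 3.6.** *Let $\|w\|=1$ and $\gamma,G>0$. If an infinite run satisfies $g_k^Tw\le-\gamma$ and $\|g_k\|\le G$ for all large $k$, then $\gamma\le\Lambda G$.*

*Proof.* Suppose that $\gamma>\Lambda G$, and take $H$ slightly larger than $(1+c_2)/(2\gamma)$. By (2.6), there is $\sigma>0$ such that, for all large $k$,

$$2\gamma H-1-c_2\ge\sigma,\qquad \gamma-\lambda_kG^2H\ge\sigma,\qquad \mu_k\ge\mu:=\frac{1-c_2}{G^2}.$$

Write $u_k=h_kw+z_k$ and $g_k=-\gamma_kw+q_k$, with $z_k$ and $q_k$ orthogonal to $w$.

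We first consider the component along $w$. Since $1-1/r_k=\lambda_k\mu_k\|g_k\|^2$, (3.4) gives, for large $k$,

$$h_k-H=\frac{h_{k-1}-H}{r_k}+\mu_k\big(\gamma_k-\lambda_k\|g_k\|^2H\big)\ge\min\{h_{k-1}-H,0\}+\mu\sigma .$$

Hence $h_k\ge H$ from some index on. After that index, (3.3) implies

$$q_k^T(z_k+z_{k-1})=\gamma_k(h_k+h_{k-1})-1-\theta_k\ge\sigma. \tag{3.7}$$

The orthogonal component of (3.4) can be written as

$$\frac{1+1/r_k}{2}(z_k-z_{k-1})+\frac{1-1/r_k}{2}(z_k+z_{k-1})=-\mu_kq_k .$$

We take the inner product with $z_k+z_{k-1}$, drop the nonnegative second term, and use (3.7). This gives

$$\frac{1+1/r_k}{2}\big(\|z_k\|^2-\|z_{k-1}\|^2\big)\le-\mu\sigma .$$

Thus $\|z_k\|^2$ eventually decreases by at least $\mu\sigma$ at every step, which is impossible. □

**Theorem 3.1.** *Under Assumption 3.1, every infinite run of Algorithm 1 satisfies one of the following.*

(i) $\liminf_{k\to\infty}m_\delta(x_k)=0$ *for every $\delta>0$.*

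(ii) *The path has finite length, and its limit $\bar x$ satisfies $0<m(\bar x)\le\Lambda M(\bar x)$.*

*If Assumption 3.2 also holds, then in case* (i) *some cluster point is stationary.*

*Proof.* If (i) fails, then Lemma 3.5 applies with some $\delta,\epsilon>0$. So the path has finite length and $x_k\to\bar x$. For large $k$ we have $\partial f(\bar x)\subseteq\partial_\delta f(x_k)$, and hence $m(\bar x)\ge\epsilon$.

Let $\bar g$ be the shortest element of $\partial f(\bar x)$ and put $w=-\bar g/\|\bar g\|$. By upper semicontinuity, Lemma 3.6 applies with any $\gamma\in(0,m(\bar x))$ and any $G>M(\bar x)$. This proves (ii).

Now suppose that (i) and Assumption 3.2 hold. Choose $k_j\to\infty$ with $m_{1/j}(x_{k_j})\le1/j$, and pass to a subsequence that converges to some $\bar x$. For each $\sigma>0$, the set $\partial_{1/j}f(x_{k_j})$ eventually lies in the $\sigma$-neighborhood of $\partial f(\bar x)$, by upper semicontinuity and the convexity of that neighborhood. Hence $m(\bar x)=0$. □

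**Theorem 3.2.** *Under Assumptions 3.1 and 3.2, the following hold for every infinite run.*

(a) *NTTCD has a stationary cluster point.*

(b) *MNTTCD has a cluster point $\bar x$ with*

$$m(\bar x)\le\sqrt{\frac{c_2(1+c_2)}{2(1-c_2+c_2^2)}}\;M(\bar x). \tag{3.8}$$

(c) *The switching rule has a cluster point $\bar x$ with*

$$m(\bar x)\le\sqrt{\frac{(1-t)\,c_2(1+c_2)}{2(1-tc_2)}}\;M(\bar x). \tag{3.9}$$

(d) *If $f\in C^1$, then $\liminf\|g_k\|=0$ for every choice of $\rho_k\ge0$. Here Assumption 3.2 may be replaced by uniform continuity of $\nabla f$.*

*Proof.* Parts (a)–(c) follow from Theorem 3.1 once $\lambda_k$ is bounded. For NTTCD, $\lambda_k=0$. For MNTTCD we use Lemma 3.2. For the switching rule, $\lambda_k=0$ when $\theta_k<0$. Otherwise $\lambda_k=(1-t)\theta_k/(1-t\theta_k)$, which increases with $\theta_k\in[0,c_2]$.

In (d) we have $m=M$ and $\Lambda<1$, so case (ii) of Theorem 3.1 cannot occur. Under Assumption 3.2 there is then a stationary cluster point. If instead $\nabla f$ has a modulus of continuity $\omega$, then $\|g_k\|\le m_\delta(x_k)+\omega(\delta)$, and we let $\delta\to0$ in (i). □

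For the quantitative results we regard $-u_k$ as a weighted sum of subgradients. Averaging of this kind goes back to Wolfe [19], and discounted averages are used for nonsmooth complexity bounds by Zhang and Cutkosky [24]. Choose $W_{-1}>0$, put $p_{-1}=0$, and define

$$W_k=\frac{W_{k-1}}{r_k}+\mu_k,\qquad \nu_k=\frac{\mu_k}{W_k},\qquad p_k=\frac{u_k}{W_k}.$$

By Lemma 3.1 and induction,

$$p_k=(1-\nu_k)p_{k-1}-\nu_kg_k,\qquad \|u_k\|^2\le2W_k,\qquad \|p_k\|\le\sqrt{2/W_k}. \tag{3.10}$$

**Lemma 3.7.** *For every $\delta>0$ and every $K$,*

$$\sum_{k=0}^K\nu_km_\delta(x_k)\le\|p_K\|+\sum_{k=0}^K\nu_k\|p_{k-1}\|+\frac{8\Delta}{c_1\delta}. \tag{3.11}$$

*Proof.* With the vectors of Lemma 3.4, (3.10) gives

$$\nu_km_\delta(x_k)\le-\nu_kg_k^Tw_k\le w_k^T(p_k-p_{k-1})+\nu_k\|p_{k-1}\|.$$

Summation by parts yields

$$\sum_{k=0}^Kw_k^T(p_k-p_{k-1})=w_K^Tp_K+\sum_{k=0}^{K-1}(w_k-w_{k+1})^Tp_k\le\|p_K\|+\frac4\delta\sum_{k=0}^{K-1}\tau_k\|u_k\|\|p_k\|.$$

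Finally, $\|u_k\|\|p_k\|\le2$ by (3.10), and $\sum\tau_k\le\Delta/c_1$. □

For NTTCD this gives a nonsmooth counterpart of Zoutendijk's condition.

**Theorem 3.3.** *Let Assumption 3.1 hold and put $S_k=\sum_{i=0}^k\|g_i\|^{-2}$. For every infinite run of NTTCD and every $\delta>0$,*

$$\sum_{k=0}^\infty\frac{m_\delta(x_k)}{\|g_k\|^2S_k}\le\frac{3}{1-c_2}\Big(3\|g_0\|+\frac{8\Delta}{c_1\delta}\Big). \tag{3.12}$$

*If moreover $0<\inf\|g_k\|\le\sup\|g_k\|<\infty$, then for all $\delta,\epsilon>0$ the proportion of $(\delta,\epsilon)$-stationary points among $x_0,\dots,x_K$ tends to $1$.*

*Proof.* Take $W_{-1}=\|g_0\|^{-2}$. Since $r_k=1$, (3.5) gives $\sum_{i\le k}\theta_i^2/\|g_i\|^2\le S_k$. Together with $-\theta_i\le(1+\theta_i^2)/2$, this shows that $W_k\le3S_k$. Hence

$$\nu_k\ge\frac{1-c_2}{3\|g_k\|^2S_k}.$$

Furthermore,

$$\nu_k\|p_{k-1}\|\le\sqrt2\,\frac{W_k-W_{k-1}}{W_k\sqrt{W_{k-1}}}\le2\sqrt2\,\big(W_{k-1}^{-1/2}-W_k^{-1/2}\big).$$

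So the first two terms on the right of (3.11) total at most $2\sqrt2\,\|g_0\|$, and (3.12) follows.

Under the additional hypothesis, (3.12) gives $\sum_k m_\delta(x_k)/(k+1)<\infty$. By Kronecker's lemma, the arithmetic means of $m_\delta(x_k)$ tend to zero, which proves the last claim. □

**Theorem 3.4.** *Let Assumption 3.1 hold, let Algorithm 1 use the $\epsilon$-rule (2.5), and let $\delta>0$ be arbitrary. If none of $x_0,\dots,x_K$ is $(\delta,\epsilon)$-stationary, then*

$$\sum_{k=1}^K\frac1{\|g_k\|^2}\le\frac{33}{(1-c_2)\epsilon^2}\Big(\frac12+\frac{16\Delta}{c_1\delta\epsilon}\Big). \tag{3.13}$$

*In particular, if $f$ is $G$-Lipschitz, then $K=O(G^2\epsilon^{-2}+\Delta G^2\delta^{-1}\epsilon^{-3})$, with a constant depending only on $c_1$ and $c_2$.*

*Proof.* Take $W_{-1}=32/\epsilon^2$. By (2.5) and (3.2),

$$(1-1/r_k)W_{-1}\le\rho_kW_{-1}\le\mu_k.$$

Induction gives $W_k\ge W_{-1}$, so $\|p_k\|\le\epsilon/4$. Since $m_\delta(x_k)>\epsilon$ for $k\le K$, (3.11) implies

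$$\sum_{k=0}^K\nu_k\le\frac13+\frac{32\Delta}{3c_1\delta\epsilon}.$$

We have $\|g_k\|>\epsilon$ and $\nu_k\|g_k\|\le\|p_k\|+\|p_{k-1}\|\le\epsilon/2$. Thus $\nu_k\le1/2$, and so $-\log(1-\nu_k)\le\frac32\nu_k$. From $1-\nu_k=W_{k-1}/(r_kW_k)$ and $W_K\ge W_{-1}$ we obtain

$$\sum_{k=1}^K\log r_k\le-\sum_{k=0}^K\log(1-\nu_k)\le\frac12+\frac{16\Delta}{c_1\delta\epsilon}.$$

Finally, $\rho_k\le1/32$ gives $\log r_k\ge\frac{32}{33}\rho_k$, and (3.13) follows from (2.5). □

The bound (3.13) replaces the usual factor $G^2$ by the harmonic mean of the values $\|g_k\|^2$ along the run. It counts line searches rather than function evaluations. For deterministic methods, no dimension-free bound on the number of evaluations can hold over all Lipschitz functions [13].

## 4 A worst-case test function

We now show that the loss of stationarity allowed by Theorem 3.2 does occur. The construction starts from the valley function of Asl and Overton [2]. We add steep walls that confine the line search, and one affine piece that produces the required first direction.

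Call a run *regular* if its steps satisfy the strong Wolfe conditions and $f$ is differentiable at every iterate.

**Theorem 4.1.** *Let $0<c_1<c_2<1$, and let $t_k=t(\theta_k)$ in (2.1), where the function $t$ gives nonnegative damping. Suppose that $\rho:=(1-t(\theta))\theta>0$ for some $\theta\in[-c_2,c_2]$. Then there are a convex polyhedral function $f$ on $\mathbb R^2$ with bounded level sets and a nonempty open set $U$ such that the following hold for each $x_0\in U$.*

(a) *A regular run can always be continued, and every infinite regular run converges to a nonstationary point.*

(b) *Some regular run converges to a point $\bar x$ with*

$$\frac{m(\bar x)}{M(\bar x)}=\gamma:=\sqrt{\frac{(1+\theta)\rho}{2(1+\rho-\theta)}}. \tag{4.1}$$

*Proof.* **The directions.** Note that $0<2\gamma^2<1+\theta$. Put

$$r=1+\rho,\qquad a=\sqrt{1-\gamma^2},\qquad b=\frac{1-\theta}{2a},\qquad h=\frac{1+\theta}{2\gamma},$$

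and define $g_\pm=(\pm a,\gamma)$ and $u_\pm=(\mp b,-h)$. Then $\|g_\pm\|=1$ and

$$g_\pm^Tu_\pm=-1,\qquad g_\mp^Tu_\pm=-\theta,\qquad ru_\mp=u_\pm-(r-\theta)g_\mp. \tag{4.2}$$

To verify the last identity, observe that both sides have inner product $-r$ with $g_\mp$, and that their second components agree by the definition of $\gamma$.

Let $u_0=u_-+g_-$ and $g_0=-u_0/\|u_0\|^2$. We have $g_-^Tu_0=0$ and $g_+^Tu_0=2\gamma^2-1-\theta<0$. So $u_0$ is a negative multiple of $(\gamma,a)$, and both components of $g_0$ are positive. It follows that

$$g_0^Tu_0=g_0^Tu_-=-1,\qquad g_0^Tu_+<-1. \tag{4.3}$$

**The function.** Write $x=(x^{(1)},x^{(2)})$. Put $B=2/\min\{b,|u_0^{(1)}|\}$ and choose $0<\kappa<\min\{b/h,\gamma/B\}$. Define

$$\phi(x)=a|x^{(1)}|+\gamma x^{(2)}+B\max\{0,\,|x^{(1)}|-\kappa x^{(2)}\},$$

$$C_\pm=\{x:\ 0<\pm x^{(1)}<\kappa x^{(2)}\}.$$

The function $\phi$ is convex, and $\phi(x)\ge g_\pm^Tx$ with equality on $C_\pm$. It is nonnegative on the triangle $T=\{x:|x^{(1)}|\le\kappa x^{(2)}\le2\kappa\}$, while $\phi(0,-1)<0$. Hence no point of $T$ is stationary for $\phi$.

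Fix $\hat x\in C_-$ with $\hat x^{(2)}=1$, and let $e(x)=(g_0-g_-)^T(x-\hat x)$. Set

$$f(x)=\max\{\phi(x),\ g_-^Tx+e(x),\ \|x\|_1-R\},$$

where $R$ is so large that the last piece is negative on $T$. This function is convex and polyhedral and has bounded level sets. It coincides with $\phi$ near each point of $T$ at which $e<0$. Let

$$U=\{x\in C_-:\ x^{(2)}<2,\ e(x)>0,\ x+e(x)u_0\in C_-\}.$$

This set is open, and it contains $\hat x-\tau u_0$ for small $\tau>0$.

**The first step.** A regular step must end where the convex function $\tau\mapsto f(x_k+\tau u_k)$ has a derivative in $[-c_2,c_2]$. For $x_0\in U$ the gradient is $g_0$, so the first normalized direction is $u_0$.

Along this ray the slope is $-1$ for $\tau<e(x_0)$. It is then $0$ until the ray leaves $C_-$, and at least $2$ afterwards. Hence every regular step gives $x_1\in C_-$ and $e(x_1)<0$. Such steps exist, since (1.4) holds for $\tau$ slightly larger than $e(x_0)$. Thus $g_1=g_-$ and $\theta_1=\rho_1=0$, and (3.4) gives $u_1=u_0-g_-=u_-$.

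**The later steps.** Suppose that $x_k\in C_\pm\cap T$, $e(x_k)\le e(x_1)$ and $u_k=u_\pm$. By (4.2) and (4.3), $e$ does not increase along the search ray. Since $\kappa h<b$, the ray meets the axis $x^{(1)}=0$ at a positive height and then enters $C_\mp$.

The slope is $-1$ before the axis and $-\theta$ in $C_\mp$. After the ray leaves $C_\mp$, it is at least $Bb-\theta>1$. Therefore every regular step ends in $C_\mp\cap T$, and all points just beyond the axis are acceptable. It follows that $\theta_{k+1}=\theta$ and $\rho_{k+1}=\rho$. By (3.4) and (4.2), $u_{k+1}=u_\mp$, which completes the induction.

The heights $x_k^{(2)}$ are positive and decrease by $h\tau_k$ for $k\ge1$. So the iterates converge to a point $\bar x\in T$ on the axis, with $e(\bar x)<0$. Since $f=\phi$ near $\bar x$, part (a) follows.

For (b), observe that

$$\bar x^{(2)}=\Big(x_1^{(2)}-\frac hb|x_1^{(1)}|\Big)-\frac{2h}b\sum_{k\ge2}|x_k^{(1)}|.$$

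The term in parentheses is positive. If the steps end close enough to the axis, then $\bar x^{(2)}>0$. In that case $\partial f(\bar x)$ is the segment $[g_-,g_+]$, so $m(\bar x)=\gamma$ and $M(\bar x)=1$. □

For the switching rule, the choice $\theta=c_2$ turns (4.1) into equality in (3.9). Hence that constant is sharp for every $t<1$ and all $0<c_1<c_2<1$. Theorems 3.2(a) and 4.1 also characterize NTTCD. Among the rules $t_k=t(\theta_k)$ with nonnegative damping and strong Wolfe steps, it is the only one whose infinite runs always have a stationary cluster point under Assumptions 3.1 and 3.2.

The rule (2.2) is not a function of $\theta_k$ alone, so it needs one more argument.

**Theorem 4.2.** *For all $0<c_1<c_2<1$, $\eta_2<0<\eta_1$ and $\zeta_1,\zeta_2>0$, there are a convex polyhedral function on $\mathbb R^2$ with bounded level sets and a nonempty open set of initial points for which Theorem 4.1*(a) *holds for MNTTCD. Moreover, some regular run converges to a point $\bar x$ with*

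$$m(\bar x)\ge\sqrt{\frac{c_2(1+c_2)}2}\;M(\bar x)>0. \tag{4.4}$$

*Proof.* Take $\theta=c_2$ in the construction above, and regard $a$ and $u_\pm$ as functions of $\rho>0$. The function

$$\hat t(\rho)=\max\Big\{\eta_2,\,-\frac{\theta}{2a\|u_+\|}\Big\}$$

is continuous and takes values in $[\eta_2,0]$. By the intermediate value theorem, the equation $\rho=(1-\hat t(\rho))\theta$ has a solution in $[\theta,(1-\eta_2)\theta]$. Fix such a $\rho$.

Replace $f$ by $\sigma f$, where $\sigma>0$ satisfies $2a\sigma^2\|u_+\|\ge\zeta_2$. This multiplies the gradients by $\sigma$ and divides the normalized directions by $\sigma$. The first step is as before, because $\theta_1=0$ forces $\rho_1=0$. For $k\ge2$, the induction in the previous proof gives

$$g_k^Td_{k-1}=-\theta r_{k-1}\sigma^2,\qquad \|y_{k-1}\|\|d_{k-1}\|=2a\,r_{k-1}\sigma^2\|u_+\|\ge\zeta_2 .$$

So (2.2) returns $t_k=\hat t(\rho)$. Hence $\rho_k=\rho$, and the induction continues. Finally, $\rho\ge\theta$ in (4.1) gives (4.4). □

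The constants in (3.8) and (4.4) differ by the factor $(1-c_2+c_2^2)^{-1/2}\le2/\sqrt3$. For $c_2=0.95$ they are approximately $0.986$ and $0.962$.

## 5 Conclusion

The two methods of [1] need different amounts of smoothness. With Wolfe steps and a bounded level set, every infinite run of NTTCD has a stationary cluster point as soon as the function is locally Lipschitz. MNTTCD has this property for $C^1$ functions, but its damping can trap it at a kink of a convex function. We determined the worst loss of stationarity exactly for the switching rule, and within a factor $2/\sqrt3$ for MNTTCD. Damping of order $\epsilon^2/\|g_k\|^2$ is small enough to reach $(\delta,\epsilon)$-stationary points, and it gives the bound (3.13) for every $\delta$ in a single run. The results do not assert that all cluster points are stationary, and they do not bound the cost of an individual line search.
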